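# Sharp independence thresholds for primal-dual portfolio optimization problems and the Bai–Yin law with symmetric sub-Gaussian returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the independence assumption can be weakened in the random matrix solution of the primal-dual portfolio optimization problems. We consider $N$ assets and $p\ge N$ periods with $p/N\to\alpha$. The return rates share a symmetric sub-Gaussian law of variance one and are only $k$-wise independent, where $k\sim c\log N$. For every such law, including random signs, the worst-case limits of the extreme eigenvalues of the Wishart matrix are $[1+\alpha\pm2\sqrt\alpha\cosh(2/c)]^+$, and a single market attains both. It follows that the known formula for the maximal investment risk at investment concentration $\tau>1$ holds in all these markets if and only if $c\ge4/\log\frac{\tau}{\tau-1}$. The same threshold governs the minimal investment risk when $\tau>\alpha/(\alpha-1)$. We also obtain the exact worst-case risks below the threshold and, for $\alpha>1$, the thresholds for the dual problem.

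**Keywords:** mean variance model, investment risk, investment concentration, $k$-wise independence, Bai–Yin law, Chebyshev polynomials

## 1. Introduction

An investor who relies on a formula for investment risk needs to know which assumptions on the market it requires. In the mean variance model of Markowitz [1], Shinzato used replica analysis to evaluate the investment risk at a fixed investment concentration, as well as the dual problem [2,3]. Tada, Yamamoto, and Shinzato recovered these formulas from the Lagrange multiplier method and the Stieltjes transformation [4]. They assume independent return rates. Their argument requires the optimal multiplier to lie outside the spectrum of the Wishart matrix, which is guaranteed by the Bai–Yin law for the extreme eigenvalues [5].

The extreme eigenvalues have also been studied under weaker assumptions. Chafaï and Tikhomirov treated independent columns with dependent coordinates [6]. Alon and Nussboim considered $k$-wise independent random graphs and showed by the trace method that $k$ of order $\log N$ gives spectral bounds of the correct order [7]. Soloveychik and Tarokh proved convergence of the norm of sign matrices when $k$ is a power of $N$ [8]; the trace argument gives convergence in probability as soon as $k/\log N\to\infty$. On the negative side, Doron *et al.* used graphs of large girth to obtain lower bounds for spectral sparsification with bounded independence [9]. Buhai *et al.* hid an eigenvalue from low-degree polynomials, for a rotation-invariant ensemble that is not a product measure and at a polynomially small distance from the edge [10]. To our knowledge, the worst-case extreme eigenvalues for $k\sim c\log N$ have not been determined, nor has it been decided whether a large constant $c$ suffices for the Bai–Yin law.

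The constant $c$ is decisive for the problems of [4]. At a finite investment concentration, the optimal multiplier stays at a positive distance from the Marčenko–Pastur spectrum. The formulas therefore survive outlying eigenvalues up to a definite position.

In the present paper, we find the worst-case position for every symmetric sub-Gaussian law. The upper bound is a routine use of Chebyshev polynomials in the trace method (see, e.g., [11]). Our main contribution is the matching construction, which must make all correlations among $k$ entries vanish exactly, with no rotational invariance available. It draws on two earlier ideas. One is to plant a structure by removing variance in hidden directions, as in Bandeira, Kunisky, and Wein [12]. The other is to correct an almost $k$-wise independent law to an exact one, as in Alon, Goldreich, and Mansour [13] and O'Donnell and Zhao [14].

Section 2 formulates the problems and states the results. Section 3 proves the upper bound and derives the consequences for the primal and dual problems. Section 4 constructs the extremal market, and Sec. 5 concludes. Two lemmas are proved in the appendices.

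## 2. Model Setting

We consider $N$ assets over $p\ge N$ periods, where $p/N\to\alpha\in[1,\infty)$. Let $X=(x_{i\mu})$ be the $N\times p$ matrix of centered return rates. The Wishart matrix $J=XX^{\rm T}/N$ has extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. A portfolio is a vector $\vec w\in\mathbf R^N$ with $\vec w^{\rm T}\vec 1=N$. Its investment risk per asset and its investment concentration are

$$\varepsilon(\vec w)=\frac{\vec w^{\rm T}J\vec w}{2N},\qquad q(\vec w)=\frac{|\vec w|^2}{N}.$$

The primal problem asks for the extremes $\varepsilon_{\min}(\tau)$ and $\varepsilon_{\max}(\tau)$ of $\varepsilon$ subject to $q=\tau>1$. The dual problem, posed for $\alpha>1$ and $\kappa>1$, asks for the infimum $q_{\min}(\kappa)$ and supremum $q_{\max}(\kappa)$ of $q$ subject to $\varepsilon=\kappa(\alpha-1)/2$. For independent return rates, the limits found in [2–4] are

$$\varepsilon_\pm(\tau)=\frac{(\sqrt{\alpha\tau}\pm\sqrt{\tau-1})^2}{2},\qquad q_\pm(\kappa)=\frac{(\sqrt{\alpha\kappa}\pm\sqrt{\kappa-1})^2}{\alpha-1},\tag{1}$$

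where the plus sign gives the maximum.

Fix a symmetric law $\nu$ of variance one such that $\int\exp(tx^2)\,d\nu(x)<\infty$ for some $t>0$. Fix also $k=k_N$ with

$$k/\log N\to c\in(0,\infty).$$

A *$k$-wise independent market* is a sequence of random matrices $X$ in which any $k$ distinct entries are independent with law $\nu$. Limits of random quantities are in probability. Writing $[x]^+=\max(x,0)$, we put

$$\Lambda_\pm=\left[1+\alpha\pm2\sqrt\alpha\cosh(2/c)\right]^+.$$

**Theorem 1.**

(i) *In every $k$-wise independent market, $\Lambda_--o(1)\le\lambda_{\min}\le\lambda_{\max}\le\Lambda_++o(1)$.*

(ii) *There is a $k$-wise independent market in which $\lambda_{\min}\to\Lambda_-$ and $\lambda_{\max}\to\Lambda_+$.*

For example, the worst-case norm of a square sign matrix in this regime is $(N^{1/k}+N^{-1/k}+o(1))\sqrt N$. Moreover, $k$-wise independence implies independence of every lower order. Hence, for an arbitrary sequence $k_N$, it guarantees the Bai–Yin limits $(1\pm\sqrt\alpha)^2$ if and only if $k_N/\log N\to\infty$.

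Next, define

$$\tau_+=\frac1{1-\exp(-4/c)},\qquad\tau_-=\max\left(\tau_+,\frac{\alpha}{\alpha-1}\right),$$

with $\tau_-=\infty$ if $\alpha=1$. We continue the curves in Eq. (1) along their tangents:

$$\bar\varepsilon_\pm(\tau)=\begin{cases}\varepsilon_\pm(\tau)&\tau\le\tau_\pm,\\[2pt] \varepsilon_\pm(\tau_\pm)+\frac12\Lambda_\pm(\tau-\tau_\pm)&\tau>\tau_\pm.\end{cases}$$

**Theorem 2.** *Let $\tau>1$. In every $k$-wise independent market, up to errors $o(1)$,*

$$\bar\varepsilon_-(\tau)\le\varepsilon_{\min}(\tau)\le\varepsilon_-(\tau),\qquad\varepsilon_+(\tau)\le\varepsilon_{\max}(\tau)\le\bar\varepsilon_+(\tau).\tag{2}$$

*In the market of Theorem 1(ii), $\varepsilon_{\min}(\tau)\to\bar\varepsilon_-(\tau)$ and $\varepsilon_{\max}(\tau)\to\bar\varepsilon_+(\tau)$. In particular, Eq. (1) gives the maximal risk in all $k$-wise independent markets if and only if*

$$c\ge\frac4{\log\frac\tau{\tau-1}}.\tag{3}$$

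*It gives the minimal risk in all of them if and only if Eq. (3) holds or $\tau\le\alpha/(\alpha-1)$.*

**Theorem 3.** *Let $\alpha>1$ and $\kappa>1$.*

(i) *The limit $q_{\max}\to q_+$ holds in all $k$-wise independent markets if and only if $q_+\le\tau_+$.*

(ii) *The limit $q_{\min}\to q_-$ holds in all of them if and only if $q_-\le\tau_+$ or $\kappa\le\alpha/(\alpha-1)$.*

(iii) *If $c\le4/\log\alpha$, then $q_{\max}\to\infty$ in the market of Theorem 1(ii).*

Let $\lambda_\pm=(1\pm\sqrt\alpha)^2$. We write $\rho_\alpha$ for the Marčenko–Pastur law, whose density on $[\lambda_-,\lambda_+]$ is $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\lambda)$. We use the following known results, the first two of which concern independent entries with law $\nu$.

- **(F1)** For all $\eta,D>0$ and large $N$, the spectrum of $J$ lies in $[\lambda_--\eta,\lambda_++\eta]$ with probability at least $1-N^{-D}$ [11,15]. Also, $\Pr(\|X\|>C\sqrt N+t)\le2\exp(-t^2/C)$ [16].
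- **(F2)** The spectral measure of $J$ at the unit vector $\vec1/\sqrt N$ converges weakly to $\rho_\alpha$ [17].
- **(F3)** For $n\le N$, the singular values of an $N\times n$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2\exp(-t^2/2)$ [16].
- **(F4)** If $W_j$ are independent centered symmetric $d\times d$ matrices with $\|W_j\|\le b$ and $\|\sum EW_j^2\|\le\sigma^2$, then $\Pr(\|\sum W_j\|\ge t)\le2d\exp(-t^2/(2\sigma^2+2bt/3))$ [18].
- **(F5)** A polynomial $F$ of degree at most $k$ in independent uniform signs satisfies $\|F\|_2\le\exp(k)\|F\|_1$ [19, Theorem 9.22].

The Chebyshev polynomials of the first and second kinds are denoted by $\mathsf T_j$ and $\mathsf U_j$. Constants $C$ do not depend on $N$, which is always assumed to be large.

## 3. Lagrange multiplier method under limited independence

In this section, we prove Theorem 1(i) and deduce Theorems 2 and 3 from Theorem 1.

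### 3.1 Bounds on the extreme eigenvalues

Fix $\eta>0$, and let $l=\lfloor k/4\rfloor$ and

$$f(\lambda)=\mathsf T_l\left(\frac{\lambda-1-\alpha}{2\sqrt\alpha(1+\eta)}\right).$$

The quantity $\operatorname{Tr}f(J)^2$ is a polynomial of degree at most $k$ in the entries of $X$. Its expectation can therefore be computed with independent entries. In that case, by (F1), it is at most $N$ outside an event of probability $N^{-D}$ for every $D$, and its second moment is at most $N^C$. Hence its expectation is at most $2N$.

Let $\xi>1$. An eigenvalue with $|\lambda-1-\alpha|\ge(1+\eta)\sqrt\alpha(\xi+\xi^{-1})$ contributes at least $\xi^{2l}/4$ to the trace. Such an eigenvalue thus exists with probability at most $8N\xi^{-2l}$, which tends to zero if $\xi>\exp(2/c)$. Since $J$ is positive semidefinite, Theorem 1(i) follows. ∎

### 3.2 Minimal and maximal investment risk

For fixed $j$, the mean and variance of $\vec1^{\rm T}J^j\vec1/N$ eventually equal those of the independent case. By (F1) and (F2), this variable converges to the $j$th moment of $\rho_\alpha$. Thus (F2) holds in every $k$-wise independent market.

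We recall the calculation of [4]. Let $S(\theta)=\int(\lambda-\theta)^{-1}d\rho_\alpha(\lambda)$. For $t>1$, put $\xi=\sqrt{t/(t-1)}$ and

$$\theta_\pm(t)=2\varepsilon_\pm'(t)=1+\alpha\pm\sqrt\alpha(\xi+\xi^{-1}).$$

At $\theta=\theta_\pm(t)$ one has $1/S=-1\mp\sqrt\alpha\,\xi$, and consequently

$$\frac{S'}{S^2}=t,\qquad\frac1S+t\theta=2\varepsilon_\pm(t).\tag{4}$$

The function $\theta_+$ is strictly decreasing and $\theta_-$ is strictly increasing. Furthermore, $\theta_\pm(\tau_\pm)=\Lambda_\pm$, where the value at infinity means the limit.

First, let $1<t<\tau_\pm$ and $\theta=\theta_\pm(t)$. By Theorem 1(i), $\pm(\theta I-J)$ is positive definite with probability tending to one. Also, $S_N=\vec1^{\rm T}(J-\theta I)^{-1}\vec1/N\to S(\theta)$. The Cauchy–Schwarz inequality gives $\pm\vec w^{\rm T}(J-\theta I)\vec w\le\pm N/S_N$ for every portfolio. Hence, uniformly over all portfolios,

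$$\pm\left[\varepsilon(\vec w)-\varepsilon_\pm(t)-\varepsilon'_\pm(t)\,(q(\vec w)-t)\right]\le o(1).\tag{5}$$

Letting $t\uparrow\min(\tau,\tau_\pm)$ proves the outer bounds in Eq. (2).

Next, take any $t>1$ and $\theta=\theta_\pm(t)$. Choose a bounded continuous function $f$ that equals $1/((\lambda-\theta)S(\theta))$ on $[\lambda_-,\lambda_+]$, and let $\vec w_t=f(J)\vec1$. By (F2) and Eq. (4),

$$\vec w_t^{\rm T}\vec1/N\to1,\qquad q(\vec w_t)\to t,\qquad\varepsilon(\vec w_t)\to\varepsilon_\pm(t).$$

A change of length $o(\sqrt N)$ makes both constraints exact. It alters the risk by $o(1)$ because $\|J\|$ is bounded. Taking $t=\tau$ proves the inner bounds.

Finally, consider the market of Theorem 1(ii) and let $\tau>\tau_\pm$. Take a unit eigenvector $\vec z$ whose eigenvalue tends to $\Lambda_\pm$. Since $\rho_\alpha$ has no atoms, (F2) gives $\vec z^{\rm T}\vec1=o(\sqrt N)$, and so $\vec z^{\rm T}\vec w_{\tau_\pm}=o(\sqrt N)$. As in the "hard case" of the trust region problem [20], we use

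$$\vec w_{\tau_\pm}+\sqrt{N(\tau-\tau_\pm)}\,\vec z.$$

This vector is within $o(\sqrt N)$ of a portfolio of concentration $\tau$, and its risk tends to $\bar\varepsilon_\pm(\tau)$. Strict monotonicity of $\theta_\pm$ shows that $\bar\varepsilon_\pm(\tau)\ne\varepsilon_\pm(\tau)$. Since $\tau\le\tau_+$ is equivalent to Eq. (3), Theorem 2 is proved. ∎

### 3.3 Maximal and minimal investment concentration

Put $\varepsilon_*=\kappa(\alpha-1)/2$. The portfolios of concentration $\tau$ form a connected sphere. Thus $\tau$ is feasible in the dual problem exactly when $\varepsilon_{\min}(\tau)\le\varepsilon_*\le\varepsilon_{\max}(\tau)$.

The inequalities $\varepsilon_-(\tau)<\varepsilon_*<\varepsilon_+(\tau)$ define the interval $(q_-,q_+)$. By Eq. (2), each of its points is feasible with probability tending to one. The endpoints are located as follows.

- The point $q_+$ exceeds $\alpha/(\alpha-1)$ and lies on the increasing branch of $\varepsilon_-$.
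- If $\kappa\le\alpha/(\alpha-1)$, then $q_-$ is smaller than $\alpha/(\alpha-1)$ and lies on the decreasing branch of $\varepsilon_-$. Otherwise, it lies on $\varepsilon_+$.

Consider an endpoint lying on $\varepsilon_\pm$. If it is at most $\tau_\pm$, we let $t$ increase to it in Eq. (5). The tangent has nonzero slope, so all concentrations a fixed distance beyond the endpoint are excluded. (If $q_-=1$, we use $q\ge1$ instead.) If the endpoint exceeds $\tau_\pm$, then $\bar\varepsilon_-<\varepsilon_*<\bar\varepsilon_+$ in a neighborhood of it. The extremal market then has feasible concentrations beyond it. This proves (i) and (ii).

If $c\le4/\log\alpha$, then $\bar\varepsilon_-(\tau)=(\alpha-1)/2<\varepsilon_*$ for all $\tau\ge\alpha/(\alpha-1)$. Every sufficiently large fixed $\tau$ is then feasible in the extremal market with probability tending to one, which proves (iii). ∎

## 4. Construction of the extremal market

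In this section, we prove Theorem 1(ii). Fix $1<\xi<\exp(2/c)$. We construct a $k$-wise independent market whose extreme eigenvalues reach $[1+\alpha\pm\sqrt\alpha(\xi+\xi^{-1})]^+$ up to $o(1)$. Theorem 1(ii) then follows from Theorem 1(i) by letting $\xi\uparrow\exp(2/c)$ sufficiently slowly with $N$.

The idea is to erase the noise on a small hidden subspace and insert a block that contains the two outliers. The other eigenvalues of the block are chosen to conceal them.

### 4.1 Spectrum of the hidden block

**Lemma 1** (Appendix A). *There is $\eta\in(0,1/2)$ with the following property. Put $n=\lceil N^{1-\eta}\rceil$, $n'=\lceil np/N\rceil$, and $\bar\alpha=n'/n$. For large $N$, we have $\xi^{k/2}\le n$, and there are numbers*

$$\zeta_{1},\zeta_2=\left[1+\bar\alpha\pm\sqrt{\bar\alpha}(\xi+\xi^{-1})\right]^+,\qquad\zeta_3,\dots,\zeta_n\in\operatorname{supp}\rho_{\bar\alpha},$$

*such that $\sum_jf(\zeta_j)=n\int f\,d\rho_{\bar\alpha}$ for every polynomial $f$ of degree at most $k/2$.*

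Let $B$ be the $n\times n'$ diagonal matrix with entries $\sqrt{\zeta_j}$. Starting from $F_{-1}=0$, $F'_{-1}=0$, $F_0=I_n$, and $F'_0=I_{n'}$, define

$$\begin{aligned}F_{2j+1}&=F_{2j}B-F_{2j-1},&F_{2j+2}&=F_{2j+1}B^{\rm T}-\bar\alpha F_{2j},\\F'_{2j+1}&=F'_{2j}B^{\rm T}-\bar\alpha F'_{2j-1},&F'_{2j+2}&=F'_{2j+1}B-F'_{2j}.\end{aligned}\tag{6}$$

Let $h_j(\zeta)=\bar\alpha^{j/2}\mathsf U_j((\zeta-1-\bar\alpha)/(2\sqrt{\bar\alpha}))$ and $h_{-1}=0$. Induction gives

$$F_{2j}=(h_j+h_{j-1})(BB^{\rm T}),\qquad F'_{2j}=(h_j+\bar\alpha h_{j-1})(B^{\rm T}B),$$

and $F_{2j+1}=(F'_{2j+1})^{\rm T}=h_j(BB^{\rm T})B$.

In the variable $t=(\zeta-1-\bar\alpha)/(2\sqrt{\bar\alpha})$, the law $\rho_{\bar\alpha}$ has density $\bar\alpha/\zeta=\sum_j(-\bar\alpha^{-1/2})^j\mathsf U_j(t)$ with respect to the semicircle law. Orthonormality of the $\mathsf U_j$ gives $\int h_j\,d\rho_{\bar\alpha}=(-1)^j$, and this extends to $\bar\alpha=1$ by continuity. Also, the last $n'-n$ diagonal entries of $F'_{2j}$ equal $(-1)^j$. Lemma 1 therefore yields

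$$\operatorname{Tr}F_{2j}=\operatorname{Tr}F'_{2j}=0\qquad(1\le j\le k/2).\tag{7}$$

For $l\le k$, the diagonal entries of $F_l$ and $F'_l$ are at most $Ck\bar\alpha^{l/4}$ in modulus. The first two may be larger by a factor $\xi^{l/2}$. Since $\xi^{k/2}\le n$, a product of $m$ such matrices whose indices sum to $l\le k$ satisfies

$$|\operatorname{Tr}(\text{product})|\le Cn\,(Ck)^m\,\bar\alpha^{l/4}.\tag{8}$$

### 4.2 Planting the block

We index entries by $e=(i,\mu)$ and treat $N\times p$ matrices also as vectors. Let $X^0$ have independent entries $x^0_e=a_es^0_e$ with law $\nu$, where $a_e\ge0$ and the $s_e^0$ are uniform signs independent of $a$. We keep the magnitudes $a$ and change only the signs.

Independently of $(a,s^0)$, take independent standard Gaussian matrices $U$ of size $N\times n$ and $V$ of size $p\times n'$, with rows $U_i$ and $V_\mu$. Put $\delta=n/N$ and

$$P=\frac{UU^{\rm T}}N-\delta I,\qquad Q=\frac{VV^{\rm T}}{\bar\alpha N}-\delta I,\qquad M=\frac{UBV^{\rm T}}{\sqrt{\bar\alpha N}}.$$

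Both $P$ and $Q$ have mean zero. Let $A=P\otimes I+I\otimes Q$, $D=\operatorname{diag}(a_e^2)$, and

$$\begin{aligned}\Sigma&=\delta^{1/4}I+A+2P\otimes Q-ADA\\&=\delta^{1/4}I+(P-P^2)\otimes I+I\otimes(Q-Q^2)-A(D-I)A.\end{aligned}$$

Let $\mathcal G_1$ be the event that $\max_ea_e\le k^2$ and $\|\Sigma-\delta^{1/4}I\|\le\delta^{1/4}$. On $\mathcal G_1$, draw a centered Gaussian vector $Z$ with covariance $\Sigma$, conditionally independent of $s^0$ given $(a,U,V)$. Set

$$Y_e=s^0_e+a_e(M-AX^0+Z)_e.$$

Let $\gamma=1/(1+\delta^{1/10})$, and let $\mathcal G\subset\mathcal G_1$ be the event that $\gamma|Y_e|\le1$ for all $e$. On $\mathcal G$, draw conditionally independent signs $s_e$ with means $\gamma Y_e$. Otherwise, draw fresh uniform signs. The provisional market is $x_e=a_es_e$.

**The exceptional event.** We claim that

$$\Pr(\mathcal G^c)\le\exp(-k^3).\tag{9}$$

The bound $\max a_e\le k^2$ fails with probability at most $\exp(-k^4/C)$. Conditioning on it preserves independence and changes $Ea_e^2$ by less than $1/N$.

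By (F3) and the chi-square tail bound, outside probability $\exp(-n/C)$ we have $\|P-P^2\|,\|Q-Q^2\|\le C\sqrt\delta$ and $|U_i|^2,|V_\mu|^2\le Cn$ for all $i,\mu$. Then $\|A\|\le C$, and each column $A_f$ satisfies $|A_f|^2\le C\delta$. Apply (F4) to $A(D-I)A=\sum_f(a_f^2-1)A_fA_f^{\rm T}$, with $b,\sigma^2\le Ck^8\delta$. Its norm is at most $\delta^{1/3}$ outside probability $\exp(-N^{1/C})$.

Finally, $M_e$ (given $V$), $(AX^0)_e$, and $Z_e$ (both given $a,U,V$) are sub-Gaussian with variance parameter at most $2\delta^{1/4}$. A union bound proves Eq. (9). Since $N^{Ck}=\exp(O(k^2))$, this probability is negligible against all factors $N^{Ck}$ below.

**Cumulants.** Condition on $(a,U,V)\in\mathcal G_1$. For distinct entries, the joint cumulants of $Y$ are

$$\begin{aligned}\operatorname{cum}(Y_e)&=a_eM_e,\\\operatorname{cum}(Y_e,Y_{e'})&=a_ea_{e'}(-2A+ADA+\Sigma)_{ee'}=a_ea_{e'}(-A+2P\otimes Q)_{ee'},\\\operatorname{cum}(Y_{e_1},\dots,Y_{e_r})&=K_r\sum_f\prod_{j=1}^r\left(\mathbf 1_{e_j=f}-a_{e_j}A_{e_jf}a_f\right)\qquad(r\ge3).\end{aligned}\tag{10}$$

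Here $K_r$ is the $r$th cumulant of a uniform sign. It vanishes for odd $r$, and $|K_r|\le r!$.

**The outliers.** For $j=1,2$, let $u_i=U_{ij}/\sqrt N$ and $y_\mu=\sum_iu_ix_{i\mu}$. Equations (9) and (10), together with $Ea_e^2=1$, give

$$E[y_\mu V_{\mu j}]=\gamma\sum_iE[u_iM_{i\mu}V_{\mu j}]+o(1)=\sqrt{\zeta_j/\bar\alpha}+o(1),$$

$$\begin{aligned}E[y_\mu^2]&=1+\gamma^2\sum_{i\ne i'}E\left[u_iu_{i'}(M_{i\mu}M_{i'\mu}-P_{ii'}+2P_{ii'}Q_{\mu\mu})\right]+o(1)\\&=1+(\zeta_j/\bar\alpha-1)+o(1).\end{aligned}$$

Hence $E(y_\mu-\sqrt{\zeta_j/\bar\alpha}\,V_{\mu j})^2\to0$ uniformly in $\mu$, so $\vec u^{\rm T}J\vec u=\zeta_j+o(1)$. Since $|\vec u|\to1$, we obtain

$$\lambda_{\max}\ge\zeta_1-o(1),\qquad\lambda_{\min}\le\zeta_2+o(1).\tag{11}$$

### 4.3 Correlations of at most $k$ signs

We regard a nonempty set $H$ of entries as a bipartite graph on the rows and columns that it meets. Write $s^H=\prod_{e\in H}s_e$, and define $a^H$ similarly. Given $a$, the law of $s$ is invariant under changing the sign of a row or a column. Thus $E[s^H\mid a]=0$ unless $H$ is *even*, that is, all its degrees are even.

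Suppose an even graph $H$ has $v_1$ rows, $v_2$ columns, and $b$ components. We put

$$v=v_1+v_2,\qquad g=|H|-v=\sum_z\frac{\deg z-2}{2},\qquad\beta(H)=g+b,\qquad\mathcal N(H)=N^{v_1}p^{v_2}.$$

Let $\Phi_H$ be the sum, over partitions of $H$, of the products of the expressions in Eq. (10). It is a polynomial in $(a,U,V)$, and on $\mathcal G_1$ it equals $E[\prod_{e\in H}Y_e\mid a,U,V]$.

**Lemma 2.** *If $H$ is even, $|H|\le k$, and $\max_ea_e\le k^2$, then*

$$|E_{U,V}\Phi_H|\le a^H\,\mathcal N(H)^{-1/2}\,\delta^{\beta(H)/30}.$$

*Proof.* **Step 1: expansion.** Expand all sums in Eq. (10), including $A=P\otimes I+I\otimes Q$. Call an edge *regular* if it is a singleton block, or if it lies in a two-element block for which the term $-A$ is chosen. Such a pair consists of two adjacent edges and is called a *dimer*.

The other edges lie in pairs with the term $2P\otimes Q$, or in *large blocks* of size at least four. Each factor $P_{ii'}$ or $Q_{\mu\mu'}$ arising from them is called a *link*; its two ends are located at its two indices. Let $\ell$ be the number of links. Let $t_1$ be the number of large blocks that use the term $\mathbf 1_{e=f}$, which a block can do only once. The number of regular edges is then

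$$m_0=|H|-\ell-t_1\ge|H|-2\ell.\tag{12}$$

The entry $f$ of a large block has at least one endpoint in $H$. If the other endpoint is not in $H$, we call it an *outer vertex*. In that case, all edges of the block share a vertex, and their links join distinct vertices of $H$ to the outer vertex. Let $o_1$ be the number of outer vertices used by exactly one block, and $o_2$ the number used by several.

Now apply Wick's formula to $U$ and $V$, and also declare the two inner ends of each dimer to be paired. At each vertex, this pairs up all ends of regular edges and of links. No link is paired with itself, because $P$ and $Q$ are centered. The regular edges and links thereby form closed loops.

A *diagram* consists of the choices made for the nonregular edges, together with this pairing. Its value is obtained by summing over all ways to mark disjoint pairs of consecutive regular edges as dimers.

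**Step 2: values of the loops.** Extract a factor $(\bar\alpha N)^{-1/2}$ from each regular edge and a factor $1/N$ or $1/(\bar\alpha N)$ from each link. Each loop then contributes the trace of a product of the following matrices:

- $B$ or $B^{\rm T}$ for a singleton;
- $-\bar\alpha I$ for a dimer centered at a column;
- $-I$ for a dimer centered at a row;
- $I$ for a link.

Summing over dimers along a maximal run of $l$ regular edges gives $F_l$ if the run starts at a row, and $F'_l$ otherwise. Indeed, Eq. (6) is the recursion on the last edge.

A loop without links has length $2j\ge4$, since $H$ is a simple bipartite graph. Distinguishing whether a dimer is centered at a chosen passage through a row, we find the value $\operatorname{Tr}F_{2j}-\operatorname{Tr}F'_{2j-2}$. A loop with links and exactly one run has value $\operatorname{Tr}F_{2j}$ or $\operatorname{Tr}F'_{2j}$ with $j\ge1$, since links join rows to rows and columns to columns. By Eq. (7), both kinds of loop vanish.

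Consider a diagram of nonzero value. Every component of $H$ contains an end of a link, since otherwise it would carry a loop without links. Thus

$$\ell\ge b/2.\tag{13}$$

At an outer vertex used by one block, at least four links are paired among themselves. Fuse each such pair into one link, whose ends lie at distinct vertices. At most $\ell-2o_1$ links remain. A loop containing just one of them is either impossible or has exactly one run. Therefore, there are at most $\ell/2-o_1$ loops.

**Step 3: powers of $N$.** There are at most $\ell$ runs, and at most $p^{o_1+o_2}$ choices for the labels of the outer vertices. The magnitudes contribute at most $k^{2\ell}a^H$. (An edge $f$ that uses the term $\mathbf 1_{e=f}$ receives its factor $a_f$ from another edge of its block.) By Eqs. (8) and (12), a diagram summed over the labels of its outer vertices is at most $k^{C\ell}a^H\bar\alpha^{-|H|/4}$ times

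$$N^{-m_0/2-\ell+o_1+o_2}\,n^{\ell/2-o_1}=N^{-|H|/2+t_1/2+o_2}\,\delta^{\ell/2-o_1}\le N^{-v/2-(g-t)/2}\,\delta^{\ell/4}.\tag{14}$$

Here $t$ is the number of large blocks that either use $\mathbf 1_{e=f}$ or have an outer vertex. We used $t\ge t_1+2o_2$ and $\ell\ge4o_1$.

Each of these $t$ blocks contains three edges with a common vertex. This is clear if it has an outer vertex. Otherwise, it contains $f$ and at least three edges adjacent to $f$, two of which meet $f$ at the same endpoint. Assign each block to such a vertex. A vertex assigned $j\ge1$ blocks has even degree at least $3j$, and hence at least $2j+2$. It follows that $t\le g$.

Moreover, $t\le\ell/3$ and $1/N\le\delta$. The right-hand side of Eq. (14) is therefore at most $N^{-v/2}\delta^{g/2+\ell/12}$. Since $v_2\le|H|/2$ and $\bar\alpha\ge p/N\ge1$, we also have $N^{-v/2}\bar\alpha^{-|H|/4}\le\mathcal N(H)^{-1/2}$.

**Step 4: counting diagrams.** For given $\ell$, there are at most $k^{C\ell}$ choices for the nonregular edges and their data, up to the labels of outer vertices. A vertex carrying $d_z$ ends has at most $(4k)^{[d_z-2]^+}$ pairings, and $\sum_z[d_z-2]^+\le2g+2\ell$. Using Eq. (13), we conclude that

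$$|E_{U,V}\Phi_H|\le a^H\mathcal N(H)^{-1/2}\sum_{\ell\ge b/2}k^{C(g+\ell)}\delta^{g/2+\ell/12}.$$

Since $k=O(\log N)$ and $\delta\sim N^{-\eta}$, the sum is at most $\delta^{(g+b)/30}$. ∎

### 4.4 Exact independence

Lemma 2 gains a power of $N$ for each independent cycle of $H$. The next lemma shows that high moments cost only a power of $k$ per cycle.

**Lemma 3** (Appendix B). *Let $x^0_e$ be independent with law $\nu$. For every $\beta\ge1$,*

$$\Big\|\sum_{H}\mathcal N(H)^{-1/2}\prod_{e\in H}x^0_e\Big\|_{2k}\le k^{C\beta},$$

*where the sum is over even graphs with $|H|\le k$ and $\beta(H)=\beta$, and $C$ does not depend on $\beta$.*

Let $\pi_a$ be the law of $s$ given $a$, and let $\pi_0$ be the uniform law on sign matrices. Define

$$R_a(s)=\sum_{1\le|H|\le k}E_{\pi_a}[s^H]\,s^H,\qquad\omega_a=3\|R_a\|_{L^{2k}(\pi_0)}.$$

By Eq. (9), with probability tending to one, $a$ satisfies $\Pr(\mathcal G^c\mid a)\le\exp(-k^3/2)$, and in particular $\max a_e\le k^2$. For such $a$, both $\Phi_H$ and $\mathbf 1_{\mathcal G_1}\prod_{e\in H}Y_e$ have conditional second moments at most $N^{Ck}$. The Cauchy–Schwarz inequality gives

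$$\left|E_{\pi_a}[s^H]-\gamma^{|H|}E_{U,V}\Phi_H\right|\le N^{Ck}\exp(-k^3/4).$$

These errors sum to $o(1)$ over all $H$.

An even moment of a polynomial in uniform signs cannot decrease when its coefficients are replaced by upper bounds on their moduli. We insert the bounds of Lemma 2, average over $a$, and apply Lemma 3. Since $\sum_{\beta\ge1}k^{C\beta}\delta^{\beta/30}\to0$, we obtain

$$\omega_a\to0\quad\text{in probability.}\tag{15}$$

Let $F$ be a polynomial in $s$ of degree at most $k$. With norms taken under $\pi_0$, Hölder's inequality and (F5) give

$$|E_{\pi_a}F-E_{\pi_0}F|=|E_{\pi_0}[R_aF]|\le\|R_a\|_{2k}\|F\|_1^{1-1/k}\|F\|_2^{1/k}\le\omega_a\|F\|_1.$$

By the Hahn–Banach theorem, there is a function $\psi_a$ with $|\psi_a|\le\omega_a$ such that $E_{\pi_a}F-E_{\pi_0}F=E_{\pi_0}[\psi_aF]$ for all these $F$. We choose the one of least $L^2$ norm, which is measurable in $a$. Then

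$$\pi_a^*=\frac{\pi_a+(\omega_a-\psi_a)\pi_0}{1+\omega_a}$$

is a probability measure, and $E_{\pi_a^*}F=E_{\pi_0}F$ whenever $\deg F\le k$.

Draw the signs from $\pi_a^*$ and put $x_e=a_es_e$. For every $a$, any $k$ signs are independent and uniform. Hence any $k$ return rates are exactly independent with law $\nu$. The total variation distance between $\pi_a^*$ and $\pi_a$ is at most $\omega_a$, so Eq. (15) shows that Eq. (11) remains valid. This completes the proof of Theorem 1(ii). ∎

## 5. Conclusion and future work

In this paper, we found how much independence the formulas of [2–4] require when $p\ge N$ and the return rates have a symmetric sub-Gaussian law. The threshold is $k\sim4\log N/\log\frac\tau{\tau-1}$, which is about $4\tau\log N$ for highly concentrated portfolios. It depends neither on the law nor on the period ratio. The exception is the minimal risk for $\tau\le\alpha/(\alpha-1)$, where every $c>0$ suffices. Below the threshold, the worst-case risk follows a tangent line of the known curve, and one market attains it at all concentrations.

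Three questions are left for future work. First, symmetry was used to restrict Lemma 2 to even graphs and to remove third cumulants, so skewed laws are not covered. Second, our market is obtained through fixed-point and duality arguments, and we do not know whether it can be sampled efficiently. Third, its periods need not be mutually independent, and the answer may be different when they are.

## Appendix A: Equal-weight quadrature with two outliers

We prove Lemma 1 by perturbing quantiles, a familiar method for Chebyshev-type quadrature (see, e.g., [21]). Let $m=\lfloor k/2\rfloor$ and use the variable $t$ of Sec. 4.1. In this variable, $\rho_{\bar\alpha}$ has density at least $\sqrt{1-t^2}/(2\pi)$ on $[-1,1]$. Both prescribed nodes satisfy $|t|\le(\xi+\xi^{-1})/2$.

Choose $r<1$ so close to $1$ that the solution $\xi_1>1$ of $\xi_1+\xi_1^{-1}=(\xi+\xi^{-1})/r$ is less than $\exp(2/c)$. Choose $\eta>0$ with $\xi_1^{k/2}\le N^{1-3\eta}$ for large $N$. In particular, $\xi^{k/2}\le n$. The polynomials $f_j(t)=\mathsf T_j(t/r)$, $1\le j\le m$, are bounded by $N^{1-3\eta}$ for $|t|\le(\xi+\xi^{-1})/2$.

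Divide $[-1,1]$ into $n$ intervals of equal mass and take one node in each. The error $|\sum_if_j(t_i)-n\int f_j\,d\rho_{\bar\alpha}|$ is at most the total variation of $f_j$, which is at most $2mN^{1-3\eta}$. Now replace two nodes by the prescribed ones. The resulting errors $y_j=n\int f_j\,d\rho_{\bar\alpha}-\sum_if_j(t_i)$ satisfy

$$\|y\|_\infty\le CmnN^{-2\eta}.$$

We remove them by moving only the nodes in $[-r,r]$, by amounts $d_i$. Let $(Ld)_j=\sum_if_j'(t_i)d_i$, where the sum is over these nodes.

For $f=\sum_jz_jf_j$, let $W=\max_{[-r,r]}|f'|$. The formula for Chebyshev coefficients gives $|z_j|\le2W$. By Markov's polynomial inequality, $|f'|\ge W/2$ on a subinterval of length $r/(2m^2)$, and this subinterval contains at least $n/(Cm^2)$ nodes. Therefore

$$\|L^{\rm T}z\|_1=\sum_i|f'(t_i)|\ge\frac{n}{Cm^3}\|z\|_1.$$

By duality, each coordinate vector has a preimage under $L$ of supremum norm at most $Cm^3/n$. Thus $L$ has a linear right inverse $L^+$ with $\|L^+\|_{\infty\to\infty}\le Cm^4/n$.

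Write $\sum_i[f_j(t_i+d_i)-f_j(t_i)]=(Ld)_j+\mathcal R_j(d)$. For $|t|\le r+N^{-\eta}$ we have $|f_j|\le C$, and hence $|f_j''|\le Cm^4$. On the cube $\|d\|_\infty\le N^{-\eta}$, it follows that $\|\mathcal R(d)\|_\infty\le Cnm^4N^{-2\eta}$.

The continuous map $d\mapsto L^+(y-\mathcal R(d))$ thus takes values of norm at most $Cm^8N^{-2\eta}$, and so maps the cube into itself. Brouwer's theorem gives a fixed point, at which $Ld+\mathcal R(d)=y$. The moved nodes remain in $[-1,1]$, and the quadrature is exact up to degree $m$. ∎

## Appendix B: Moments of sums over even graphs

We prove Lemma 3 by an encoding argument in the style of Füredi and Komlós [22].

In an even graph $H$, keep the vertices of degree at least four and one root in each component. There are at most $\beta$ such vertices, and they are joined by at most $2\beta$ paths of length at most $k$. Hence there are at most $k^{C\beta}$ isomorphism types with $|H|\le k$ and $\beta(H)=\beta$, where isomorphisms preserve rows and columns. It suffices to treat one type.

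All terms in the expansion of the $2k$th moment have nonnegative expectation. We may therefore sum over all $2k$-tuples of injective embeddings of $H$. Such a tuple partitions the vertices of the disjoint union of $2k$ copies of $H$ into classes with a common image. If the expectation is nonzero, each image edge is covered at least twice, so each class has at least two members. Put

$$d=\frac12\sum_{\text{classes}}(\text{size}-2).$$

Since $p\ge N$, a given partition arises from at most $\mathcal N(H)^kN^{-d}$ tuples.

Call a vertex *ordinary* if its class consists of two vertices of degree two. Call it *special* if it is a root or is not ordinary. At most $6d$ vertices lie in classes of size greater than two, and at most $2kg$ vertices have degree greater than two. Thus the number of special vertices, and also the sum of their degrees, is at most $C(d+k\beta)$. Deleting them leaves at most $C(d+k\beta)$ paths of ordinary vertices.

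Let $z_1,z_2,z_3$ be consecutive vertices on such a path, and let $z_1',z_2',z_3'$ be the other members of their classes. The images of both edges at $z_2$ must be covered again by the edges at $z_2'$. Hence $z_3'$ is the neighbor of $z_2'$ other than $z_1'$. The classes along a whole path are therefore determined by those of its first two vertices.

Consequently, the partition is determined by listing the special vertices, the next member of each of their classes in a cyclic order, and at most two partners for each path. There are at most $2k^2$ vertices in all, so the number of partitions with given $d$ is at most $k^{C(d+k\beta)}$.

An image edge covered exactly twice contributes a factor $1$ to the expectation. An image edge covered $j$ times, with $2<j\le2k$, contributes at most $(Ck)^{j/2}$, and all its preimages have special endpoints. The expectation is thus at most $k^{C(d+k\beta)}$.

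After division by $\mathcal N(H)^k$, the $2k$th moment is at most

$$\sum_{d\ge0}k^{C(d+k\beta)}N^{-d}\le2k^{Ck\beta}.$$

Taking the $2k$th root and summing over the types proves the lemma. ∎
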